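# How Short Can the Switching Code Be? A Sharp Lower Bound for Readout Model Switching with Many Readouts

Claude

*Autonomous unpublished manuscript*

## Abstract

Readout model switching scores a representation by the codelength of $N$ labels under a Fixed Share mixture of $K$ readout models. Its regret bound says that the score is not much worse than that of the best readout. In this paper, we determine how much better it can be, assuming bounded log-losses. For $K=N^\gamma$ and switching rates of order $1/t$, we prove that no strategy that moves as little posterior mass as Fixed Share can improve, by an amount linear in $N$, on the expected loss of the best power mean of order $\beta=\gamma/(1+\gamma)$ of the predictions. Fixed Share attains this bound when the readouts are conditionally identically distributed and pairwise independent. For arbitrarily dependent readouts that change slowly, we find the expected codelength of Fixed Share, and of the best such strategy, up to $o(N)$. Finally, we construct trained logistic probes on disjoint features whose expected score per example tends to a Rényi entropy of order $1+\beta$, so that the regret is negative and linear in $N$. With such probes, changing the number of readouts can produce any prescribed rankings of representations, and the posterior can prefer an architecture whose log-loss is worse by an arbitrary factor.

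## 1 Introduction

The measured quality of a representation depends on the readout model used to measure it. Li, Bornschein and Hutter (2023) address this by training many readouts online and combining them with a switching code. They motivate the resulting Minimum Description Length (MDL) score by the area under the lower envelope of the learning curves, and they give a regret bound of order $\log N$.

That bound is one-sided. For compression this is harmless, since a shorter code is always welcome. An evaluation metric needs the other side too: if the score can fall far below the envelope, then a comparison of two scores need not compare the best readouts.

One feature of their design makes this question pressing. Every combination of architecture and hyperparameters is a separate expert. Their VTAB grid has $K=8\times576=4608$ readouts, while the datasets have between 2040 and 663552 examples. So $\log K$ and $\log N$ are comparable, and the natural asymptotic regime is $K=N^\gamma$.

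In this paper, we show that in this regime switching can act as a partial ensemble. The best single readout corresponds to a power mean of order $0$, and an ordinary ensemble to a power mean of order $1$. The limit for rare switching is the order

$$\beta\approx\frac{\log K}{\log K+\log N}.$$

Assuming bounded log-losses throughout, we make four contributions:

1. We prove a lower bound of order $\beta$ for all readouts, all data sources and all adaptive strategies within the switching budget of Fixed Share (Theorem 1).
2. We show that Fixed Share attains it for conditionally identically distributed, pairwise independent readouts (Theorem 2).
3. For slowly changing readouts with any dependence, we compute the score and the best achievable score to first order (Theorem 3 and Corollary 4).
4. We construct pools of trained probes with linear negative regret, arbitrary rankings, and a misleading preferred readout (Theorems 5–7).

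## 2 Background

**Readout Model Switching.** Let $W_{t,k}$ be the probability that readout $k$, trained on the earlier examples, assigns to the label $y_t$ given $x_t$. For weight vectors $w_t$ in the probability simplex, the codelength and the Bayesian update are

$$L=-\sum_{t=1}^N\log\langle w_t,W_t\rangle,\qquad v_{t,k}=\frac{w_{t,k}W_{t,k}}{\langle w_t,W_t\rangle}.$$

Li et al. use Fixed Share (Herbster and Warmuth, 1998) with a parameter $m\ge2$. With $u$ the uniform distribution,

$$w_1=u,\qquad w_t=(1-\alpha_t)v_{t-1}+\alpha_tu,\qquad \alpha_t=\min\{1,(m-1)/t\}.\tag{1}$$

We write $L_{\rm FS}$ for this codelength and allow $m$ to be real. Logarithms are natural.

**Bounds for Switching Codes.** The classical results bound the regret from above, against expert sequences with few switches (Herbster and Warmuth, 1998; van Erven et al., 2012; Koolen and de Rooij, 2013). Lower bounds are known for the worst-case regret on intervals (Adamskiy et al., 2016) and for the regret against the best switching rate (Monteleoni and Jaakkola, 2003). They do not give the expected codelength on a given source.

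That a mixture of misspecified models can beat its best member is known as hypercompression (Grünwald and van Ommen, 2017). The optimized power mean in Theorem 1 is the generalized reversed information projection of Grünwald and Mehta (2020). There the order is a learning rate. Here the learning rate is one, and the order is forced by the pool size and the switching budget.

**Random Growth with Redistribution.** For two fixed experts and a constant rate, Fixed Share computes the partition function of a random field Ising chain. Its gain per step vanishes with the rate (Derrida and Hilhorst, 1983; Genovese et al., 2017; Collin, 2024). For many independent experts, it is a discrete-time version of the model of Bouchaud and Mézard (2000). Bernard et al. (2025) predict a phase diagram for a heterogeneous form of that model.

The closest precursor is Malcai, Biham and Solomon (1999, Eq. 18). They study $K$ independent multiplicative walks kept above $c$ times their average. An approximate calculation, supported by simulations, gives them a power-law tail with exponent $\log K/\log(K/c)$. This is our $\beta$, and the expression is theirs. We prove that it governs the codelength, and that it bounds every strategy within the budget, with no independence assumption.

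## 3 The Limits of Readout Model Switching

Let $(\mathcal F_t)$ be a filtration, for example the history of the data and of training. We assume that $W_t$ is $\mathcal F_t$-measurable and lies in $[e^{-b},1]^K$, with $b>0$ and $K\ge2$. Put

$$\Gamma=\log\frac N{m-1},\qquad \Lambda=\Gamma+\log K,\qquad \beta=\frac{\log K}{\Lambda},$$

and assume $\Gamma\ge5$. If $K=N^\gamma$ and $m$ is fixed, then $\beta\to\gamma/(1+\gamma)$.

**Switching Budget.** A *strategy* is any sequence of $\mathcal F_{t-1}$-measurable weight vectors $w_t$. It may use the whole past and may know the data distribution. As in (1), it chooses $w_t$ before seeing the current example. The mass that it moves at time $t\geq2$ is

$$d_t=\sum_k(w_{t,k}-v_{t-1,k})_+ .$$

We call a strategy *budgeted* if

$$\mathbb E\sum_{t=2}^Nd_t\le2\Gamma(m-1)=2\Gamma e^{-\Gamma}N.\tag{2}$$

Fixed Share is budgeted, because $d_t\le\alpha_t$ and $\sum_t\alpha_t\le(m-1)(1+\Gamma)$. So is every expert sequence prior whose conditional probability of a switch at time $t$ is at most $\alpha_t$. The class also allows data-dependent rates and restart distributions. It does not in general contain the elementwise mixture.

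**Lower Bound.** For a probability vector $\pi$ and $s\in(0,1]$, define

$$\ell_s(\pi,W)=-\frac1s\log\sum_k\pi_kW_k^s,\qquad G_t(s)=\min_\pi\mathbb E[\ell_s(\pi,W_t)\mid\mathcal F_{t-1}].$$

Here and below, $s=0$ is defined by continuity. Thus $G_t(0)$ is the lower envelope of the learning curves, and $G_t(1)$ is the loss of the best weighted ensemble.

**Theorem 1.** *For any data source and any readouts with $W_t\in[e^{-b},1]^K$, every budgeted strategy satisfies*

$$\mathbb EL\ \ge\ \sum_{t=1}^N\mathbb EG_t(\beta)-N\,\frac{3+\frac38b^2\log\Gamma}{\Gamma}.$$

The proof is in Appendix A.1. It uses the Rényi entropy of the weights as a potential. Beating the power mean spends this entropy, and for orders above $\beta$ the budget is too small to replenish it.

We always have $G_t(\beta)\ge G_t(0)-b^2\beta/8$. Hence, for fixed $b$ and $\log K=o(\Gamma)$, no budgeted strategy beats the envelope by a linear amount. Section 4 shows that Fixed Share can do so as soon as $K$ is a positive power of $N$.

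**Matching Upper Bound.** Call the pool *decorrelated* if, for each $t$, there is a $\sigma$-field $\mathcal G_t\supseteq\mathcal F_{t-1}$ given which $W_{t,1},\dots,W_{t,K}$ are identically distributed and pairwise independent. Define its learning curve of order $s$ by

$$H_t(s)=-\frac1s\,\mathbb E\log\mathbb E[W_{t,1}^s\mid\mathcal G_t].\tag{3}$$

The conditioning allows all readouts to find the same examples difficult. One instance is $K$ copies of a trained readout, on any fixed representation, each evaluated with a fresh dropout mask.

**Theorem 2.** *For a decorrelated pool, $\mathbb EG_t(\beta)\ge H_t(\beta)$ for all $t$, and*

$$\mathbb EL_{\rm FS}\ \le\ \sum_{t=1}^NH_t(\beta)+N\,\frac{b^2(e^{2b}+\log\Gamma)}{8\Gamma}.$$

*Consequently, $\mathbb EL_{\rm FS}$ and the infimum of $\mathbb EL$ over budgeted strategies both equal $\sum_tH_t(\beta)+O_b(N\log\Gamma/\Gamma)$.*

The proof is in Appendix A.2. Every single readout in such a pool has expected codelength $\sum_tH_t(0)$. If the conditional law of $W_{t,1}$ is nondegenerate with positive probability, then $H_t$ is strictly decreasing. So the order $\beta$ in Theorem 1 cannot be lowered by any fixed amount.

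**Dependent Readouts.** Neighbouring points of a hyperparameter grid are usually strongly dependent. We now allow any dependence, provided that the readouts change slowly.

Let $Q$ be a law on $[e^{-b},1]^K$, and let $W_{1:n}$ be the coordinatewise product of $n$ independent draws from $Q$. For a probability vector $\rho$, define

$$C(\rho,n)=\mathbb E[-\log\langle\rho,W_{1:n}\rangle],\qquad S(Q,\rho)=\inf_{n\ge1}\frac{C(\rho,n)+\Gamma}{n},\qquad S^*(Q)=\inf_\rho S(Q,\rho).$$

Thus $S(Q,\rho)$ is the best rate of a Bayesian mixture that restarts from $\rho$ at regular intervals and pays $\Gamma$ nats per restart. It lies in $[0,b]$.

Partition $\{1,\dots,N\}$ into intervals $I$, called windows, each of length at least $\Gamma^2\Lambda$. Suppose that there are $\mathcal F_t$-measurable surrogates $\bar W_t\in[e^{-b},1]^K$ with the following property. For all $t\in I$, the law of $\bar W_t$ given $\mathcal F_{t-1}$ is the same law $Q_I$, which is $\mathcal F_{\min I-1}$-measurable. The *drift* is

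$$\delta=\frac1N\sum_t\mathbb E\delta_t,\qquad \delta_t=\max_k|\log W_{t,k}-\log\bar W_{t,k}|.$$

For i.i.d. data, surrogates are obtained by freezing the readouts at the start of each window. When $K$ is polynomial in $N$, the drift then measures how far the predictions move in $O(\log^3N)$ steps.

**Theorem 3.** *Suppose that the readouts have surrogates with drift $\delta$. There is a constant $c_b$, depending only on $b$, such that with $\varepsilon=\delta+c_b\sqrt{\log\Gamma/\Gamma}$,*

$$\Big|\mathbb EL_{\rm FS}-\sum_I|I|\,\mathbb ES(Q_I,u)\Big|\le\varepsilon N,\qquad \Big|\inf_{\rm budgeted}\mathbb EL-\sum_I|I|\,\mathbb ES^*(Q_I)\Big|\le\varepsilon N.$$

The proof is in Appendix A.3. It attains the second value with Fixed Share, using a restart distribution tuned to $Q_I$ in each window. When the drift vanishes, that is therefore the only first-order improvement available within the budget.

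For a pool made of architectures times settings, the formula can be evaluated.

**Corollary 4.** *Let the coordinates of $Q$ form $J$ groups of size $K/J\ge2$. Suppose that the coordinates in group $j$ are identically distributed and pairwise independent given some $\sigma$-field $\mathcal G^j$, and define $H^j(s)$ as in (3). Whatever the dependence between groups, both $S(Q,u)$ and $S^*(Q)$ equal*

$$\min_jH^j(\beta)+O_{b,J}\big(\sqrt{\log\Gamma/\Gamma}\big).$$

The proof is in Appendix A.4. For such pools with small drift, the score is indeed the area under a lower envelope, but the curves are the learning curves of order $\beta$.

## 4 Examples

We use logistic probes on disjoint groups of features, so the number of features read grows with $K$.

Fix a finite set of classes $c$, positive probabilities $\nu_c$, and accuracies $p_c\in(0,1)$. The label $y$ is a uniform sign. The representation is a sequence of signed one-hot vectors $\sigma_ke_{c_k}$, $k=1,2,\dots$, which are independent given $y$. Here $c_k\sim\nu$, and the sign $\sigma_k$ equals $y$ with probability $p_{c_k}$. Examples are i.i.d.

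Probe $k$ is logistic regression without intercept on the $k$th vector. Equivalently, it estimates each $p_c$. We choose $b$ so that all $p_c$ lie in $[e^{-b},1-e^{-b}]$. The probe uses the maximum likelihood plug-in estimate restricted to this interval, and $1/2$ for an unseen class. Define

$$h_\nu(s)=-\frac1s\log\sum_c\nu_c\big(p_c^{1+s}+(1-p_c)^{1+s}\big).$$

This is a conditional Rényi entropy of order $1+s$. Its value $h_\nu(0)$ is the Shannon entropy of the label given one feature vector. In this section $m$ is fixed, and the proofs are in Appendix A.5.

**Regret.** Let $R(N)$ be the expected regret of Fixed Share against the best sequence of probes with at most $m-1$ switches, with parameters fitted on all $N$ examples.

**Theorem 5.** *Use the first $K$ probes, where $\log K/\log N\to\gamma\in(0,\infty)$. Each probe has expected codelength $Nh_\nu(0)+o(N)$, whereas*

$$\lim\frac{\mathbb EL_{\rm FS}}N=\lim\frac{\inf_{\rm budgeted}\mathbb EL}N=h_\nu\Big(\frac\gamma{1+\gamma}\Big),\qquad \lim\frac{R(N)}N=h_\nu\Big(\frac\gamma{1+\gamma}\Big)-h_\nu(0).$$

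*The last limit is negative unless every $p_c=1/2$.*

For one class with $p=0.9$ and $K=N$, every probe costs $0.325$ nats per example in the limit. The switching code costs $0.243$, and the uniform ensemble costs $0.198$. This is consistent with a logarithmic upper bound on the regret, but that bound misses the leading term.

**Ranking of Representations.** Curves of different orders can be ordered independently of one another.

**Theorem 6.** *Fix $r\ge2$ and $0=s_1<s_2<\dots<s_q=1$. For each $i$, prescribe a strict ranking of $r$ objects. There are $r$ representations of the above form, for one task and one family of probes, whose limiting expected codelengths per example follow:*

- *ranking $1$ under any single probe;*
- *ranking $i$ under Fixed Share with $K=\lceil N^{s_i/(1-s_i)}\rceil$ probes, for $1<i<q$;*
- *ranking $q$ under the uniform ensemble of $N$ probes.*

In particular, a representation can win under every single probe and under their ensemble, yet lose under switching by a linear margin.

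**Preferred Readout.** Li et al. report the readout with the largest time-averaged posterior weight. This need not be a good readout.

**Theorem 7.** *Fix $\gamma,\kappa>0$, and let $K$ be even with $\log K/\log N\to\gamma$. There are a representation and two architectures $A$ and $B$, with $K/2$ trained logistic probes each, such that the limiting expected loss per example of every probe in $A$ is at most $\kappa$ times that of every probe in $B$, while Fixed Share satisfies*

$$\limsup_{N\to\infty}\ \mathbb E\,\frac1N\sum_{t=1}^N\sum_{k\in A}w_{t,k}\le\kappa.$$

In the construction, the probes in $A$ coincide, as if their hyperparameters had no effect. Those in $B$ make independent errors. By Markov's inequality, $B$ is reported with probability at least $1-2\kappa-o(1)$. This holds whether weights are summed by architecture or compared probe by probe.

## 5 Conclusions & Future Works

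For bounded log-losses, the expected codelength of a budgeted switching strategy is limited to first order by a power mean of order $\beta=\log K/\log(KN/(m-1))$. Fixed Share reaches this limit on decorrelated pools. With polynomially many readouts, the score can therefore reward their diversity as well as their accuracy.

The VTAB configuration of Li et al., with $m=11$, gives values of $\beta$ between $0.43$ and $0.61$. Our error terms are not small at those sample sizes, and we make no claim that their reported rankings are affected. Measuring the effect on real grids, for instance by estimating $S(Q,u)$ from stored per-example losses, is a natural next step. Unbounded losses and the exact second-order term remain open.

## References

- D. Adamskiy, W. M. Koolen, A. Chernov and V. Vovk. A closer look at adaptive regret. *JMLR* 17, 2016.
- M. Bernard, J.-P. Bouchaud and P. Le Doussal. A mean-field theory for heterogeneous random growth with redistribution. arXiv:2503.23189, 2025.
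- J.-P. Bouchaud and M. Mézard. Wealth condensation in a simple model of economy. *Physica A* 282, 2000.
- O. Collin. On the large interaction asymptotics of the free energy density of the Ising chain with disordered centered external field. arXiv:2403.19626, 2024.
- F. Comets and V. Vargas. Majorizing multiplicative cascades for directed polymers in random media. *ALEA* 2, 2006.
- B. Derrida and H. J. Hilhorst. Singular behaviour of certain infinite products of random 2×2 matrices. *J. Phys. A* 16, 1983.
- T. van Erven, P. Grünwald and S. de Rooij. Catching up faster by switching sooner. *JRSS B* 74, 2012.
- G. Genovese, G. Giacomin and R. L. Greenblatt. Singular behavior of the leading Lyapunov exponent of a product of random 2×2 matrices. *Commun. Math. Phys.* 351, 2017.
- P. Grünwald and N. Mehta. Fast rates for general unbounded loss functions: from ERM to generalized Bayes. *JMLR* 21, 2020.
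- P. Grünwald and T. van Ommen. Inconsistency of Bayesian inference for misspecified linear models, and a proposal for repairing it. *Bayesian Analysis* 12, 2017.
- M. Herbster and M. Warmuth. Tracking the best expert. *Machine Learning* 32, 1998.
- W. M. Koolen and S. de Rooij. Universal codes from switching strategies. *IEEE Trans. Inf. Theory* 59, 2013.
- Y. Li, J. Bornschein and M. Hutter. Evaluating representations with readout model switching. *ICLR*, 2023. arXiv:2302.09579.
- O. Malcai, O. Biham and S. Solomon. Power-law distributions and Lévy-stable intermittent fluctuations in stochastic systems of many autocatalytic elements. *Phys. Rev. E* 60, 1999.
- C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.
- C. Monteleoni and T. Jaakkola. Online learning of non-stationary sequences. *NeurIPS*, 2003.

## A Appendix

### A.1 Proof of the Lower Bound

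**Lemma 8.** *Let $W\in[e^{-b},1]$ be a random variable and $g(s)=-s^{-1}\log\mathbb EW^s$. For $0\le s\le s'$,*

$$0\le g(s)-g(s')\le b^2(s'-s)/8.$$

*The same inequalities hold for $\ell_s$, $G_t(s)$ and $H_t(s)$.*

*Proof.* Let $\psi(s)=\log\mathbb EW^s$. Then $\psi''$ is the variance of $\log W$ under a tilted law, so $0\le\psi''\le b^2/4$. Since $g(s)=-\int_0^1\psi'(sx)\,dx$, we get $-b^2/8\le g'\le0$. The inequalities are preserved by expectations and minima. ∎

**Lemma 9.** *For $s\in(0,1]$, let $\Phi_s(w)=s^{-1}\log\sum_kw_k^s$ and $\pi_{t,k}=w_{t,k}^s/\sum_jw_{t,j}^s$. On the simplex, $0\le\Phi_s\le\Phi_s(u)=(1/s-1)\log K$. Every strategy satisfies*

$$L=\sum_{t=1}^N\ell_s(\pi_t,W_t)+\Phi_s(v_N)-\Phi_s(w_1)-\sum_{t=2}^N\big[\Phi_s(w_t)-\Phi_s(v_{t-1})\big].\tag{4}$$

*Proof.* The bounds follow from $1\le\sum_kw_k^s\le K^{1-s}$. By the definition of $v_t$,

$$\Phi_s(v_t)=\frac1s\log\sum_kw_{t,k}^sW_{t,k}^s-\log\langle w_t,W_t\rangle=\Phi_s(w_t)-\ell_s(\pi_t,W_t)-\log\langle w_t,W_t\rangle.$$

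Sum over $t$. ∎

*Proof of Theorem 1.* Take $s=(\log K+3\log\Gamma)/\Lambda$. Since $\Gamma\ge5$, we have $1\le3\log\Gamma\le\Gamma$. Hence

$$\beta\le s\le1,\qquad 1/s\le\Gamma,\qquad K^{1-s}e^{-s\Gamma}=\Gamma^{-3}.$$

The function $x^s$ is subadditive and concave, so

$$\sum_kw_{t,k}^s\le\sum_kv_{t-1,k}^s+\sum_k(w_{t,k}-v_{t-1,k})_+^s\le\sum_kv_{t-1,k}^s+K^{1-s}d_t^s.$$

As $\sum_kv_{t-1,k}^s\ge1$, this gives $\Phi_s(w_t)-\Phi_s(v_{t-1})\le K^{1-s}d_t^s/s$. By Jensen's inequality and (2), the last sum in (4) has expectation at most

$$\frac{K^{1-s}}s\,N(2\Gamma e^{-\Gamma})^s\le\Gamma\cdot N\cdot2\Gamma\cdot\Gamma^{-3}=\frac{2N}\Gamma.$$

Next, $\Phi_s(v_N)\ge0$. Because $N\ge e^\Gamma\ge\Gamma^2$, we also have

$$\Phi_s(w_1)\le(1/\beta-1)\log K=\Gamma\le N/\Gamma.$$

Finally, $\pi_t$ is $\mathcal F_{t-1}$-measurable, so Lemma 8 gives

$$\mathbb E\ell_s(\pi_t,W_t)\ge\mathbb EG_t(s)\ge\mathbb EG_t(\beta)-\frac{3b^2\log\Gamma}{8\Gamma}.$$

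Substitute these estimates in (4). ∎

### A.2 Proof of the Matching Upper Bound

*Proof of Theorem 2.* For $s\in(0,1]$, let $\mu_t=\mathbb E[W_{t,1}^s\mid\mathcal G_t]$. For any $\mathcal F_{t-1}$-measurable $\pi$, the variable $Y=\sum_k\pi_kW_{t,k}^s$ has mean $\mu_t$ given $\mathcal G_t$. Jensen's inequality yields

$$\mathbb E[\ell_s(\pi,W_t)\mid\mathcal G_t]\ge-s^{-1}\log\mu_t.\tag{5}$$

Hence $\mathbb EG_t(s)\ge H_t(s)$.

For the upper bound, suppose first that $K\le\Gamma$, so that $\beta\le\log\Gamma/\Gamma$. We have $-\log\langle w_t,W_t\rangle\le\ell_0(w_t,W_t)$. The right side has expectation $H_t(0)\le H_t(\beta)+b^2\beta/8$, which proves the claim in this case.

Now let $K>\Gamma$ and take $s=(\log K-\log\Gamma)/\Lambda\in(0,1)$. The function $\sum_kw_k^s$ is concave and is maximized at $u$. Mixing with $u$ therefore cannot decrease $\Phi_s$, and $\Phi_s(v_N)\le\Phi_s(w_1)$. By (4),

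$$L_{\rm FS}\le\sum_t\ell_s(\pi_t,W_t).$$

Every weight satisfies $w_{t,k}\ge e^{-\Gamma}/K$. Thus $\sum_kw_{t,k}^s\ge K^{1-s}e^{-s\Gamma}=\Gamma$, and so $\pi_{t,k}\le1/\Gamma$ for every $k$.

Take $\pi=\pi_t$ in the definition of $Y$. Each $W_{t,k}^s$ lies in an interval of length at most $sb$. By pairwise independence,

$$\operatorname{Var}(Y\mid\mathcal G_t)\le\frac{s^2b^2}4\sum_k\pi_{t,k}^2\le\frac{s^2b^2}{4\Gamma}.$$

Since $Y,\mu_t\ge e^{-b}$, Taylor's theorem gives

$$-\log Y\le-\log\mu_t-\frac{Y-\mu_t}{\mu_t}+\frac{e^{2b}}2(Y-\mu_t)^2.$$

Divide by $s$, take expectations, and apply Lemma 8:

$$\mathbb E\ell_s(\pi_t,W_t)\le H_t(s)+\frac{b^2e^{2b}}{8\Gamma}\le H_t(\beta)+\frac{b^2(e^{2b}+\log\Gamma)}{8\Gamma}.$$

Summing over $t$ proves the upper bound. The last assertion follows with Theorem 1. ∎

### A.3 Proof for Dependent Readouts

We use the bounded differences inequality (McDiarmid, 1989). Suppose that $X$ is a function of $n$ independent variables, and that changing one of them changes $X$ by at most $b$. Then the first bound below holds for all real $\eta$. The second is its standard consequence for any $M$ such variables:

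$$\mathbb Ee^{\eta(X-\mathbb EX)}\le e^{\eta^2b^2n/8},\qquad \mathbb E\max_{i\le M}(X_i-\mathbb EX_i)\le b\sqrt{\tfrac12n\log M}.\tag{6}$$

These bounds apply to $X=\log\langle\rho,W_{1:n}\rangle$. The lower bounds in Theorem 3 also use the fractional moment method from the theory of directed polymers (see Comets and Vargas, 2006).

**Lemma 10.** *Let $n_0=\lceil\Gamma\Lambda\rceil$. Restricting to $n\le n_0$ in the definitions of $S(Q,u)$ and $S^*(Q)$ increases each by at most $1/\Gamma+b/\sqrt\Gamma$.*

*Proof.* Let $\lambda=\min_k\mathbb E_Q[-\log W_k]$. For any $\rho$ and any $n>n_0$, bounding the mixture by its largest term and using (6) gives

$$\frac{C(\rho,n)}n\ge\lambda-b\sqrt{\frac{\log K}{2n}}\ge\lambda-\frac b{\sqrt\Gamma}.$$

On the other hand, $C(u,n_0)\le n_0\lambda+\log K$, so $(C(u,n_0)+\Gamma)/n_0\le\lambda+1/\Gamma$. We may therefore replace $(\rho,n)$ by $(u,n_0)$. ∎

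*Proof of Theorem 3.* Write $W_{r:t}$ for the coordinatewise product of $W_r,\dots,W_t$, and similarly for $\bar W$.

**Upper bounds.** At the start of each window $I$, choose $(\rho,n)$ with $n\le n_0$ to minimize $(C(\rho,n)+\Gamma)/n$ under $Q_I$. For the claim about $L_{\rm FS}$, keep $\rho=u$ and minimize over $n$ only. Run (1) with $\rho$ in place of $u$ during $I$. This strategy is budgeted.

Discard the times $t<2(m-1)$. At all other times, $\alpha_t\le1/2$. Cut the rest of each window into blocks of length $n$, and discard the remainder. Each step costs at most $b$, so the discarded times cost at most $2be^{-\Gamma}N+2bN/\Gamma$ in total.

On a block $\{r,\dots,r'\}$, we have $w_r\ge e^{-\Gamma}\rho$ and $w_t\ge(1-\alpha_t)v_{t-1}$. The loss on the block is therefore at most

$$\Gamma-\log\langle\rho,\bar W_{r:r'}\rangle+\sum_{t=r}^{r'}(2\alpha_t+\delta_t).$$

Given the past at the start of $I$, the first two terms have expectation $\Gamma+C(\rho,n)$. There are at most $|I|/n$ blocks in $I$. Summing over windows and using Lemma 10 proves both upper bounds.

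**Lower bounds.** Let $\eta=\sqrt{\log\Gamma/\Gamma}$. We may assume $3\eta\le1$, since otherwise the claims hold with $c_b\ge3b$. Fix a window, relabel it $\{1,\dots,T\}$, and condition on its past.

There are predictable numbers $a_t\ge0$ and probability vectors $\rho_t$ with

$$w_1\le K\rho_1,\qquad w_t\le v_{t-1}+a_t\rho_t\quad(t\ge2).$$

We choose them, and a number $S$, as follows.

- For Fixed Share, take $a_t=\alpha_t$, $\rho_t=u$ and $S=S(Q_I,u)$.
- For a general budgeted strategy, take $\rho_1=w_1$, $a_t=d_t$, $\rho_t=(w_t-v_{t-1})_+/d_t$ and $S=S^*(Q_I)$. If $d_t=0$, take $\rho_t=u$.

In both cases $C(\rho_t,n)\ge nS-\Gamma$ and $C(\rho_t,n)\ge0$. Hence

$$C(\rho_t,n)\ge(1-3\eta)(nS-\Gamma).\tag{7}$$

Let $Z_t=\prod_{r\le t}\langle w_r,W_r\rangle$ and $Z_0=1$. Since $Z_tv_{t,k}=Z_{t-1}w_{t,k}W_{t,k}$, induction on $t$ followed by summation over $k$ gives

$$Z_t\le K\langle\rho_1,W_{1:t}\rangle+\sum_{r=2}^ta_rZ_{r-1}\langle\rho_r,W_{r:t}\rangle.$$

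Iterating bounds $Z_T$ by a sum over the partitions $\mathcal P$ of the window into consecutive blocks $\{r,\dots,r'\}$. Put $\bar\alpha=\Gamma^2e^{-\Gamma}$ and

$$\bar Z=\sum_{\mathcal P}\ \prod_{\{r,\dots,r'\}\in\mathcal P}\bar\alpha\,\langle\rho_r,\bar W_{r:r'}\rangle.$$

Using $a_t\le\bar\alpha e^{a_t/\bar\alpha}$ and $K\le\bar\alpha e^\Lambda$, we obtain

$$\log Z_T\le\log\bar Z+\Lambda+\sum_{t=2}^T\frac{a_t}{\bar\alpha}+\sum_{t=1}^T\delta_t.\tag{8}$$

Consider a block of length $n$ starting at $r$. Given $\mathcal F_{r-1}$, the vector $\rho_r$ is fixed and the surrogates in the block are i.i.d. with law $Q_I$. By (6) and (7),

$$\mathbb E\big[(\bar\alpha\langle\rho_r,\bar W_{r:r'}\rangle)^\eta\mid\mathcal F_{r-1}\big]\le\Gamma^{2\eta}e^{-3\eta^2\Gamma}e^{-\eta nS'}\le\Gamma^{-1}e^{-\eta nS'},$$

where $S'=(1-3\eta)S-\eta b^2/8$. Subadditivity of $x^\eta$ and successive conditioning now give

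$$\mathbb E\bar Z^\eta\le e^{-\eta TS'}\sum_{\mathcal P}\Gamma^{-|\mathcal P|}\le e^{-\eta TS'}(1+1/\Gamma)^T.$$

By Jensen's inequality, together with $S\le b$ and $1/(\eta\Gamma)\le\eta$,

$$\mathbb E\log\bar Z\le-TS+T\eta\,(3b+b^2/8+1).$$

Substitute this in (8) and sum over the windows. The terms $\Lambda$ total at most $N/\Gamma^2$. The terms $a_t/\bar\alpha$ total at most $2N/\Gamma$ in expectation, and the drift terms total $\delta N$ in expectation. The loss on a window is $-\log Z_T$, so both lower bounds follow. ∎

### A.4 Proof for Several Architectures

*Proof of Corollary 4.* Let $H=\min_jH^j(\beta)$. Since $S^*(Q)\le S(Q,u)$, it suffices to bound the first from below and the second from above.

Fix $\rho$. Let $\rho^j$ be its normalized restriction to group $j$, taken uniform on the group if the group has no mass. Put $X_j=-\log\langle\rho^j,W_{1:n}\rangle$. Then $C(\rho,n)\ge\mathbb E\min_jX_j$.

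Each $X_j$ is the codelength of a Bayesian mixture, which moves no mass. So (4) and (5) with $s=\beta$ give $\mathbb EX_j\ge nH^j(\beta)-\Gamma$. By (6),

$$\frac{C(\rho,n)+\Gamma}n\ge H-b\sqrt{\frac{\log J}{2n}}.$$

For $n\ge\Gamma/b$, this is the required lower bound. For $n<\Gamma/b$, the left side exceeds $b\ge H$.

For the upper bound, let $u_j$ be uniform on group $j$. Since $u\ge u_j/J$, we have $C(u,n)\le C(u_j,n)+\log J$. Therefore

$$S(Q,u)\le\Big(1+\frac{\log J}\Gamma\Big)S(Q,u_j).$$

Run Fixed Share on i.i.d. draws of group $j$ alone. Use a horizon $N'\ge\max\{e^\Gamma,\Gamma^2\Lambda\}$ and the parameter $m'=1+N'e^{-\Gamma}$, so that $\Gamma$ is unchanged. Theorems 2 and 3 both evaluate its expected codelength, the latter with one window and zero drift. Comparing them gives

$$S(Q,u_j)=H^j(\beta')+O_b\big(\sqrt{\log\Gamma/\Gamma}\big),\qquad \beta'=\frac{\log(K/J)}{\Gamma+\log(K/J)}.$$

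As $|\beta-\beta'|\le\log J/\Gamma$, Lemma 8 and minimization over $j$ complete the proof. ∎

### A.5 Proofs for the Examples

Let $\bar W_{t,k}$ be the probability that probe $k$ would assign to $y_t$ if it used the true accuracies. The vectors $\bar W_t$ are i.i.d., and their coordinates are independent. Also $-s^{-1}\log\mathbb E\bar W_{t,k}^s=h_\nu(s)$.

**Lemma 11.** *After $n\geq1$ examples, the estimates of the $K$ probes satisfy*

$$\mathbb E\max_{k,c}|\hat p_{k,c}-p_c|=O\big(\sqrt{\log K/n}\big).$$

*Consequently, with the single window $\{1,\dots,N\}$, the drift is $O(\sqrt{\log K/N})$. The constants depend only on $\nu$ and $b$.*

*Proof.* For probe $k$, let $\hat\nu$ be the frequency of class $c$. Let $\hat a$ be the frequency of class $c$ together with a correct sign. The unrestricted estimate $\hat p\in[0,1]$ satisfies $\hat p\hat\nu=\hat a$, so

$$\nu_c|\hat p-p_c|\le|\hat\nu-\nu_c|+|\hat a-\nu_cp_c|.$$

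Restricting the estimate to an interval containing $p_c$ can only reduce its error. Apply (6) to these $O(K)$ frequencies and their negatives. For the drift, use that the logarithm is $e^b$-Lipschitz on $[e^{-b},1]$, and sum over $t$. ∎

When $K$ is polynomial in $N$, the single window has length at least $\Gamma^2\Lambda$ for large $N$. Theorem 3 therefore applies with $\varepsilon\to0$.

*Proof of Theorem 5.* Lemma 11 gives the claim for a single probe. Theorem 3 and Corollary 4, with $J=1$, give the two codelength limits.

For the regret, replace the fitted parameters of the comparator by the true ones. By Lemma 11, this changes its expected loss by $O(\sqrt{N\log K})$. With the true parameters, every fixed sequence of probes has expected loss $Nh_\nu(0)$. There are at most $(KN)^m$ allowed sequences. By (6), the best of them has expected loss $Nh_\nu(0)+O(\sqrt{Nm\log(KN)})$. This gives the limit of $R(N)/N$.

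If some $p_c\ne1/2$, then $\bar W_{t,k}$ is not constant. Strict Jensen's inequality gives $h_\nu(s)<h_\nu(0)$ for all $s>0$. ∎

*Proof of Theorem 6.* The limiting codelength per example under protocol $i$ is $h_\nu(s_i)$. For $i<q$, this is Theorem 5. For $i=q$, it follows from Lemma 11 and the law of large numbers over the probes.

Define

$$f_0(p)=p\log p+(1-p)\log(1-p),\qquad f_s(p)=p^{1+s}+(1-p)^{1+s}\quad(0<s\le1).$$

For every $s\in[0,1]$, the second derivative $f_s''(p)$ is asymptotic to a positive multiple of $p^{s-1}$ as $p\downarrow0$. These orders of growth are distinct, so $1,f_{s_1},\dots,f_{s_q}$ are linearly independent on $(0,1)$.

Choose $q+1$ accuracies $p_c$ at which the evaluation matrix of these functions is invertible. Then the map

$$\nu\longmapsto\Big(\sum_c\nu_cf_{s_i}(p_c)\Big)_{i\le q}$$

sends the open simplex onto an open subset of $\mathbb R^q$. Moreover, $h_\nu(s_i)$ is a strictly decreasing function of the $i$th coordinate.

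A nonempty open set contains a box. It therefore contains $r$ points with any prescribed order in each coordinate. Their preimages define the $r$ representations. To place them on one task, let the input contain all $r$ feature sequences, drawn independently given $y$, and let each encoder select its own. ∎

*Proof of Theorem 7.* Let $\epsilon>0$ be small, and put $\tau=\epsilon\sqrt{\log(1/\epsilon)}$ and $s=\gamma/(1+\gamma)$.

All probes in $A$ read the same feature vector. It has accuracy $1/2$ with probability $\tau$, and accuracy $1-\epsilon^2$ otherwise. The probes in $B$ read separate features, each with a single class of accuracy $1-\epsilon$. Write $h_A$ and $h_B$ for the corresponding functions $h_\nu$. As $\epsilon\to0$,

$$h_A(0)\sim\tau\log2,\qquad h_B(0)\sim\epsilon\log(1/\epsilon),\qquad h_B(s)\sim\frac{1+s}s\,\epsilon.$$

We can therefore fix $\epsilon$ so that $h_A(0)\le\kappa h_B(0)$ and $2h_B(s)/\tau\le\kappa$.

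Lemma 11, applied to each architecture, shows that the drift $\delta$ tends to zero. Corollary 4 applies with $J=2$: for $A$, condition on the whole example, which makes its surrogate predictions constant. Together with Theorem 3, it gives

$$\limsup\ \mathbb EL_{\rm FS}/N\le h_B(s).$$

Let $P_t=\sum_{k\in A}w_{t,k}$, and let $W_{t,A}$ be the common prediction of the probes in $A$. Then

$$-\log\langle w_t,W_t\rangle\ge1-\langle w_t,W_t\rangle\ge P_t(1-W_{t,A})\ge P_t(1-\bar W_{t,A})-\delta_t.$$

The variable $\bar W_{t,A}$ is independent of $P_t$, and $\mathbb E(1-\bar W_{t,A})\ge\tau/2$. Summing over $t$ gives

$$\frac{\mathbb EL_{\rm FS}}N\ge\frac\tau2\,\mathbb E\,\frac1N\sum_tP_t-\delta.$$

Hence $\limsup\mathbb E\,N^{-1}\sum_tP_t\le2h_B(s)/\tau\le\kappa$. ∎
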